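# Freezing of repulsive sequential adsorption on the lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the growth process in which particles are adsorbed at each site of a graph at a rate proportional to $\beta^u$, where $0<\beta<1$ and $u$ is the number of particles at the site and its neighbours. We prove that on $\mathbb Z^d$, and on every bipartite graph of bounded degree and subexponential growth, the process almost surely freezes from any initial configuration. The relative growth rates converge, and the sites which never stop growing form isolated vertices and isolated edges. On an initially empty $\mathbb Z^d$, $d\ge2$, the tail of the time at which a site stops is heavier than the reciprocal of any iterated logarithm. On a regular tree of degree at least three the process freezes from the empty configuration, but not from every configuration.

**Keywords** cooperative sequential adsorption, interacting particle systems, fixation, monotone coupling

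**AMS subject classification (MSC2020)** Primary 60K35; Secondary 60G17, 60G55

## 1 Introduction

Let $G$ be a connected graph, finite or infinite, with at least two sites and with degrees at most $\Delta$. Write $j\sim i$ for adjacent sites and set $U_i=\{i\}\cup\{j:j\sim i\}$. Fix $\beta\in(0,1)$ and let $\lambda=\log(1/\beta)$. Initially site $i$ holds $\zeta_i\in\mathbb Z_+$ particles, and $\xi_i(t)$ further particles are adsorbed there during $(0,t]$. The *potential* of site $i$ is
$$u_i(t)=h_i+\sum_{j\in U_i}\xi_j(t),\qquad h_i=\sum_{j\in U_i}\zeta_j .$$
A particle is adsorbed at $i$ (we say that $i$ *fires*) at rate
$$r_i(t)=\beta^{v_i(t)},\qquad v_i(t)=u_i(t)-t. \tag{1.1}$$
The common factor $\beta^{-t}$ only fixes a convenient clock. The process with rates $\beta^{u_i}$, observed at time $s$, is our process at time $t=\lambda^{-1}\log(1+\lambda s)$. A site without neighbours would follow the self-correcting point process of Isham and Westcott (1979).

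This is a multilayer version of cooperative sequential adsorption (see Evans, 1993). On a cycle its jump chain was introduced by Shcherbakov and Volkov (2010b), who showed that the height differences are transient on cycles with at least four sites. In the limit $\beta\to0$ particles go only to sites of minimal potential. Shcherbakov and Volkov (2010a) studied this limit on a cycle, where it can be read as a system of queues, and found all its limiting configurations by a combinatorial argument.

The attractive case $\beta>1$ is well understood on finite graphs, where the process localises on a maximal clique (Costa et al., 2018; Menshikov and Shcherbakov, 2020). The repulsive case is posed as an open problem in the survey of Shcherbakov (2023, Section 3.2). Related work on different models includes the limiting patterns of inhibitory neural networks (Cottrell and Turova, 2000) and weakly reinforced urns on infinite graphs (Couzinié and Hirsch, 2021). We know of no earlier result on the long-time behaviour of (1.1) on an infinite graph.

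We describe this behaviour for every $\beta\in(0,1)$ on a class of bipartite graphs which includes $\mathbb Z^d$. Bipartiteness is essential to the proof, and graphs with odd cycles are not covered.

Several ingredients are borrowed. We use the basic coupling of attractive particle systems (Liggett, 1985). Excluding unstable behaviour by a monotone perturbation of bounded cost follows the work of Tarrès (2004) on reinforced walks. Our energy is the quadratic form which also governs the reversible model of Janson, Shcherbakov and Volkov (2019). Energy arguments were combined with translation invariance by Nanda, Newman and Stein (2000), and with slow volume growth by Ginosar and Holzman (2000). In those two works every relevant change lowers the energy by a definite amount. That is not so here, and our main task is to show that a site which keeps changing must nevertheless dissipate energy.

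## 2 Results

Call site $i$ *active* if $\xi_i(t)\to\infty$. We say that the process *freezes* if the limit $x_i=\lim_{t\to\infty}\xi_i(t)/t$ exists for every $i$ and has the following properties.

* **(F1)** $x_i>0$ if and only if $i$ is active.
* **(F2)** Each connected component of the set of active sites is either a site $i$ with $x_i=1$, or an edge $\{i,j\}$ with $x_i+x_j=1$ and $x_i/x_j$ an integer power of $\beta$.
* **(F3)** If $i$ is not active, then $\sum_{j\sim i}x_j>1$.

Let $B_R$ be the ball of radius $R$ around some site. The graph has *subexponential growth* if $|B_R|^{1/R}\to1$.

**Theorem 2.1.** *Suppose that $0<\beta<1$ and that $G$ is bipartite, with bounded degrees. The process freezes with probability $1$ in each of the following cases:*

*(a) $G$ has subexponential growth and $\zeta$ is arbitrary;*

*(b) $G$ is a Cayley graph and $\zeta$ is random, with a law invariant under the group (for example, $\zeta\equiv0$).*

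Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a number not exceeding $1$.

**Theorem 2.2.** *Suppose that $0<\beta<1$, $G=\mathbb Z^d$ with $d\ge2$, and $\zeta\equiv0$. Let $\Theta$ be the supremum of the firing times of the origin. There is a $C=C(\beta,d)$ such that for all large $t$*
$$\mathbb P(t<\Theta<\infty)\ge\exp\big(-C(\log^*t)^{d+2}\big).$$

**Theorem 2.3.** *Suppose that $0<\beta<1$ and that $G$ is a regular tree of degree at least $3$, with root $o$. There is an (unbounded) initial configuration for which, with probability $1$,*
$$\liminf_{t\to\infty}\xi_o(t)/t=0,\qquad\limsup_{t\to\infty}\xi_o(t)/t=1 .$$

Case (a) includes $\mathbb Z^d$, its connected subgraphs and the even cycles. It therefore gives a counterpart for $\beta>0$ of Theorem 2.2 of Shcherbakov and Volkov (2010a). Two features differ from that theorem. The two sites of an active edge need not grow equally fast, and the inequality in (F3) is strict.

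Strictness is the source of the slow freezing. Suppose that a growing site is the only thing holding back two of its neighbours, whose potentials exceed its own by $n$. After a time of order $\beta^{-n}$ they take over. This may expose two neighbours of another growing site, whose excess is by then of order $\beta^{-n}$, and so on. The waiting times form a tower of exponentials.

We measure such takeovers by the *dissipation*
$$J_i(t)=\int_1^t\mathbb E\big[\xi_i(s)\max(v_i(s),0)\big]\,\frac{ds}{s^3}.$$
Section 3 shows that if two neighbours of a growing site both compete with it, then a perturbation of bounded cost produces dissipation. Section 4 shows that $J_i(\infty)<\infty$ and deduces Theorem 2.1. The other two theorems are proved in Section 5.

## 3 A perturbed process

From now on $G$ is bipartite and, unless stated otherwise, $\zeta$ is fixed. Positive constants $C$ and $\kappa$ may change from line to line. They depend only on $\beta$, $\Delta$ and, where present, the parameters $\varepsilon$ and $\gamma$. In particular they do not depend on the site or on $\zeta$. Rates used at a jump time $t$ are evaluated at $t-$.

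Let $\Pi_i$ be independent unit Poisson processes on $(0,\infty)^2$. A point $(t,y)\in\Pi_i$ makes $i$ fire if $y\le r_i(t-)$. Only points with $y\le\beta^{-t}$ can matter. Tracing them backwards shows, as usual, that $\xi_i(t)$ is determined by finitely many points and finitely many values of $\zeta$, in a random region which does not depend on $\zeta$.

Let $N$ be a non-decreasing pure jump process with $N(0)=0$, jumps at most $1$ and continuous compensator $\Lambda$. Then $e^{\Lambda/2-N}$ and $e^{N-2\Lambda}$ are supermartingales, so
$$\mathbb P\big(\exists t:N(t)\le\tfrac12\Lambda(t)-z\big)\le e^{-z},\qquad \mathbb P\big(\exists t:N(t)\ge2\Lambda(t)+z\big)\le e^{-z}. \tag{3.1}$$
By the strong law for martingales (Lépingle, 1978), almost surely
$$N(t)=(1+o(1))\Lambda(t)+O(1). \tag{3.2}$$

Define $K(T)$ by $\beta^{K(T)}=T^{-2}$. We write $K$ for $K(T)$ when $T$ is clear. Call site $i$ *$T$-regular* if $v_i(t)\ge-K$ for all $t\le6T$, and $v_i(t)\le K$ at each of its firing times $t\le 6T$. Such a site has $\xi_i(t)\le t+K$ for $t\le6T$.

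**Proposition 3.1.** *We have $\mathbb Er_i(t)\le C$ and $\mathbb P(\xi_i(t)>n)\le\beta^{h_i+n-t}/\lambda$ for $n\in\mathbb Z_+$. For $t\ge1$ we have $\mathbb E[\xi_i(t)u_i(t)]\le Ct^2$. For $T\ge 1$ a site fails to be $T$-regular with probability at most $C/T$.*

*Proof.* The first bound follows from $r_i(0)\le1$ and
$$\tfrac d{dt}\mathbb Er_i\le\lambda\,\mathbb Er_i-(1-\beta)(\mathbb Er_i)^2 .$$
The $(n+1)$th firing requires a point $(s,y)$ with $y\le\beta^{h_i+n-s}$, which gives the second bound. This in turn gives $\mathbb E\xi_i(t)^2\le Ct^2$ and $h_i\mathbb E\xi_i(t)\le Ct^2$, and hence the third.

If $i$ is not $T$-regular, then either $r_i(n)>\beta^{1-K}$ for an integer $n\le6T$, or $\Pi_i$ has a point in $(0,6T]\times(0,\beta^{K-1}]$. Both events have probability at most $C/T$. ∎

By the Borel–Cantelli lemma along powers of $2$, almost surely for each $i$ and all large $t$,
$$v_i(t)\ge-K(t),\qquad\text{and}\qquad v_i(t)\le K(t)\ \text{ if $i$ fires at $t$}. \tag{3.3}$$

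We now define the perturbation. Fix an edge $\{a,b\}$, an integer $D\ge1$ and a number $A\ge(64D)^2$, and set $\eta=16D/A$. Let $w$ be a process, predictable with respect to $\xi$, such that
$$0\le w\le\min(r_a,r_b),\qquad\int_0^\infty w\,dt\le A .$$
Whenever $b$ fires in $\xi$, at time $t$ say, we make a *transfer* with probability $\eta w(t)/r_b(t-)$, using independent randomness. This means that we remove the point from $\Pi_b$ and add to $\Pi_a$ a point $(t,y)$, with $y$ uniform on $(0,r_a(t-))$. Let $\xi'$ be the process built from $\zeta$ and the modified points $\Pi'$. Primes will refer to this process.

**Proposition 3.2.** *(i) The law of $\xi'$ is absolutely continuous with respect to that of $\xi$, and for every measurable set $\mathcal A$ of trajectories*
$$\mathbb P(\xi'\in\mathcal A)\le2\,\mathbb P(\xi\in\mathcal A)+C\,2^{-\sqrt A/(16D)} .$$
*(ii) If $\mathcal E$ is an event determined by $\xi$ on which $\int w=A$, then*
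$$\mathbb P(\mathcal E,\text{ at least $D$ transfers occur})\ge\tfrac12\big(\mathbb P(\mathcal E)-e^{-A/4}\big).$$

The proof is given in the Appendix.

Colour the bipartition class of $a$ white and that of $b$ black. At a white site call $\xi'$ the *upper* process and $\xi$ the *lower* one. At a black site exchange these names. Overlined and underlined quantities at site $i$ refer to its upper and lower process, and $\delta_i=\overline\xi_i-\underline\xi_i$. By the definition of the potential,
$$\underline v_i-\overline v_i=\sum_{j\sim i}\delta_j-\delta_i. \tag{3.4}$$
Adding two such identities, for a white site $i$ and a black neighbour $j$, gives
$$(u'_j-u'_i)-(u_j-u_i)=\sum_{k\sim i,\,k\ne j}\delta_k+\sum_{k\sim j,\,k\ne i}\delta_k. \tag{3.5}$$

**Proposition 3.3.** *All $\delta_i$ are non-negative. If $\delta_i$ decreases at time $t$, then $\delta_i(t)\ge\sum_{j\sim i}\delta_j(t)$. Moreover, $\min(\delta_a,\delta_b)$ is at least the number of transfers made so far.*

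*Proof.* A transfer cannot decrease any $\delta_i$. A point common to $\Pi_i$ and $\Pi_i'$ decreases $\delta_i$ only if $\underline v_i<\overline v_i$ just before it. By (3.4) this means $\delta_i(t-)>\sum_{j\sim i}\delta_j$. This proves the second assertion, and the first follows by induction over the finitely many relevant points.

It follows that $\min(\delta_a,\delta_b)$ never decreases. A transfer increases $\delta_b$. If $\delta_a\le\delta_b$ before it, then $r_a'\ge r_a$ by (3.4), so the new point is accepted and $\delta_a$ increases too. In either case the minimum increases. ∎

The next statement shows that a discrepancy at one site forces the discrepancy on an adjacent edge to grow.

**Proposition 3.4.** *Let $k\sim i\sim j$ with $k\ne j$, and let $L\ge1$ be an integer. There are a predictable index $l=l(t)\in\{i,j\}$ and a counting process $N$ of intensity $\max(\overline r_l-\underline r_l,0)$ with the following property. If $\delta_k\ge2L-1$ from time $s$ on, then for $t>s$*
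$$\underline r_l(t-)\le\beta^L\,\overline r_l(t-),\qquad\min(\delta_i(t),\delta_j(t))\ge\tfrac12\big(N(t)-N(s)\big)-L .$$

*Proof.* Take $l=i$ if $\delta_i(t-)<\delta_j(t-)+L$, and $l=j$ otherwise. After time $s$, in both cases (3.4) gives $\underline v_l-\overline v_l\ge L$, which is the first inequality.

Let $N$ count the points of $\Pi_l$ with $\underline r_l<y\le\overline r_l$. Each of them increases $\delta_l$, and hence increases the integer
$$\Phi=\min(2\delta_i,\ 2\delta_j+2L-1).$$
After time $s$, Proposition 3.3 shows that a decrease of $\delta_i$ leaves $\delta_i\ge\delta_j+L$, and a decrease of $\delta_j$ leaves $\delta_j\ge\delta_i$. Neither changes $\Phi$. Thus $\Phi(t)\ge N(t)-N(s)$. ∎

A discrepancy of logarithmic size already has a macroscopic effect, whatever happens further away.

**Proposition 3.5.** *Let $T$ be large and let $c\ne a$ be another neighbour of $b$. Suppose that all sites within distance $2$ of $b$ are $T$-regular in both processes, and that for some $s\le2T$*
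$$v_a(s)\le5K,\qquad v_c(s)\le5K,\qquad\delta_b(s)\ge15K .$$
*Then $v_b'(t)\ge T/2$ for all $t\in[5T,6T]$.*

*Proof.* By (3.4), at time $s$ we have $\delta_c\ge\delta_b-(v_c-v_c')\ge9K$. Similarly $\delta_a\ge9K$.

Apply (3.5) to $c$ and a neighbour $j$. The right side contains $\delta_b$ if $j\ne b$, and $\delta_a$ if $j=b$. Hence at time $s$
$$u_j'-u_c'\ge9K+v_j-v_c\ge3K\qquad\text{for all }j\sim c .$$
These differences cannot decrease before some neighbour of $c$ fires in $\xi'$. If the first one to do so fired by time $6T$, it would have $v_j'\ge2K$, contrary to regularity. So no neighbour of $c$ fires in $\xi'$ during $(s,6T]$.

Since $\xi_j'\le\xi_j$ for $j\sim c$, we obtain for $t\in[5T,6T]$
$$\xi_c'(t)=u_c'(t)-h_c-\sum_{j\sim c}\xi_j'(s)\ge t-K-u_c(s)\ge t-2T-6K .$$
The same holds for $a$. Therefore $v_b'(t)\ge\xi_a'(t)+\xi_c'(t)-t\ge T-12K$. ∎

Let
$$m_b(t)=\min_{j\sim b}\big(u_j(t)-u_b(t)\big).$$
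For $\varepsilon>0$ let $\mathcal F_b(T,\varepsilon)$ be the event that at some time $s\in[T,2T]$ the following three conditions hold: $\xi_b(s)\ge\varepsilon T$; $m_b(s)\le K/8$; and at least two neighbours $j$ of $b$ have $v_j(s)\le3K$.

**Proposition 3.6.** *For $T\ge1$,*
$$\mathbb P(\mathcal F_b(T,\varepsilon))\le C\big(J_b(6T)-J_b(5T)\big)+Ce^{-\kappa\sqrt{\log T}} .$$

*Proof.* We may take $T$ large. Call an event *negligible* if its probability is at most $Ce^{-\kappa\sqrt{\log T}}$. Let $\mathcal D$ be the set of trajectories with $\xi_b\ge\varepsilon T/2$ and $v_b\ge T/2$ throughout $[5T,6T]$. By the definition of $J_b$,
$$\mathbb P(\xi\in\mathcal D)\le C\big(J_b(6T)-J_b(5T)\big).$$

Let $\sigma$ be the first time at which $\xi_b\ge\varepsilon T/2$. Let $\rho$ be the first time from $\sigma$ on at which $m_b\ge K/4$.

We shall cover $\mathcal F_b(T,\varepsilon)$, up to a negligible event, by boundedly many events $\mathcal E$. For each of them we choose a perturbation with $w=0$ up to time $\sigma$, with $\int w=A$ on $\mathcal E$, and with negligible error terms in Proposition 3.2. Failure of regularity near $b$ is then negligible in both processes, and we disregard it.

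We shall check that if $\mathcal E$ occurs with at least $D$ transfers, then Proposition 3.5 applies, outside a negligible event. Since $\xi_b'(\sigma)=\xi_b(\sigma)$, this gives $\xi'\in\mathcal D$. Proposition 3.2 then yields $\mathbb P(\mathcal E)\le4\,\mathbb P(\xi\in\mathcal D)$ up to a negligible term, which proves the statement. Let $s$ be a time as in the definition of $\mathcal F_b(T,\varepsilon)$.

*Case 1: $s<\rho$.* Site $b$ fires at least $\varepsilon T/2-1$ times in $(\sigma,s]$. By (3.1), outside a negligible event, $\int_\sigma^sr_b\ge\varepsilon T/8$. At each time in $[\sigma,s]$ some neighbour has rate at least $T^{-1/2}r_b$. Hence for some $a\sim b$
$$\int_\sigma^s\min(r_a,r_b)\,dt\ge A+1,\qquad A=T^{1/4}.$$
For fixed $a$, let $\mathcal E$ be the event that there is such an $s$. Take $D=\lceil15K\rceil$, and take $w=\min(r_a,r_b)$ from time $\sigma$ until the time $\tau$ at which its integral reaches $A$. With $D$ transfers we have $\delta_b\ge15K$ from time $\tau$ on.

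On $\mathcal E$ there is an $s_1\in[\tau,s]$ at which $\min(r_a,r_b)\ge1/(2T)$, so that $v_a(s_1),v_b(s_1)\le K$. Let $s_2$ be the first time from $s_1$ on at which a neighbour $c\ne a$ of $b$ has $v_c\le4K$. Then $s_2\le s$.

During $(s_1,s_2]$ no neighbour of $b$ other than $a$ fires. Thus $v_b-v_a$ does not increase, and stays at most $2K$. Also, $v_b$ increases only when $a$ or $b$ fires, so regularity gives $v_b\le3K$ on $[s_1,s_2]$. Since $m_b<K/4$, at each time in $[s_1,s_2)$ some neighbour has $v_j<4K$, and this can only be $a$. Therefore $v_a(s_2)\le4K+1$, and Proposition 3.5 applies at time $s_2$.

*Case 2: $\rho\le s$.* Let $\rho'\le s$ be the first time after $\rho$ at which $m_b\le K/8$. The quantity $R=\sum_{j\sim b}r_j/r_b$ satisfies $R(\rho)\le\Delta T^{-1/2}$ and $R(\rho')\ge T^{-1/4}$. It increases only when a neighbour $c$ of $b$ fires, and then $\log R$ increases by at most $q_c/\beta$, where
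$$q_c=\sum_{j\sim b,\,j\ne c}r_j\Big/\sum_{j\sim b}r_j\le 1 .$$
So the sum of the $q_c$ over these firings in $(\rho,\rho']$ is at least $(\beta/5)\log T$. The compensator of this sum has density $\sum_cr_cq_c\le\sum_{a\ne c}\min(r_a,r_c)$. By (3.1), outside a negligible event there are distinct neighbours $a,c$ of $b$ with
$$\int_\rho^{\rho'}\min(r_a,r_c)\,dt\ge3A,\qquad A=\frac{\beta\log T}{60\Delta^2}.$$
For fixed $a$ and $c$, let $\mathcal E$ be the event that this holds and $\rho'\le2T$.

Let $\tau$ and $\tau'$ be the times at which the integral from $\rho$ reaches $A$ and $2A$. On $[\rho,\rho')$ we have $r_a,r_c\le T^{-1/4}r_b$, so we may take $w=\min(r_a,r_c)$ on $(\rho,\min(\tau,\rho')]$. Choose $L=L(\beta,\Delta)$ so that $(\beta^{-L}-1)A/8\ge16K$, and take $D=2L-1$.

With $D$ transfers, $\delta_a\ge2L-1$ from time $\tau$ on. Apply Proposition 3.4 to $(k,i,j)=(a,b,c)$. On $(\tau,\tau']$ the intensity of $N$ is at least
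$$\min\big\{(1-\beta)r_b,\ (\beta^{-L}-1)r_c\big\}\ge(\beta^{-L}-1)\min(r_a,r_c).$$
By (3.1), outside a negligible event $N(\tau')-N(\tau)\ge(\beta^{-L}-1)A/4$. Hence $\delta_b\ge16K-L\ge15K$ from time $\tau'$ on.

The integral of $\min(r_a,r_c)$ over $[\tau',\rho']$ is at least $1$. So $v_a,v_c\le K$ at some time in this interval, and Proposition 3.5 applies at that time. ∎

## 4 Freezing

A *block* is an interval $[T,2T]$ with $T\in\{1,2,4,\dots\}$. For a site $b$ and $j\in U_b$, let $p_j=r_j/\sum_{k\in U_b}r_k$. Call the block *$\varepsilon$-good for $b$* if

* **(G1)** all sites within distance $2$ of $b$ are $T$-regular;
* **(G2)** $\big|\xi_j(t)-\int_0^tp_j\,du_b\big|\le T^{3/4}$ for all $j\in U_b$ and $t\le2T$;
* **(G3)** $\mathcal F_b(T,\varepsilon)$ does not occur.

The expression inside the modulus in (G2) is a martingale with variance at most $CT$. By Doob's inequality, (G2) fails with probability at most $CT^{-1/2}$. Proposition 3.1 also gives $J_b(3t)-J_b(t)\le C$. Summing Proposition 3.6 over blocks, we obtain
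$$\mathbb E\,\#\{\text{blocks in }[1,t]\text{ which are not $\varepsilon$-good for }b\}\le C(1+J_b(t)). \tag{4.1}$$

**Proposition 4.1.** *For each $\gamma\in(0,1)$ there are positive $\varepsilon$, $M$ and $t_*$, depending only on $\gamma,\beta,\Delta$, with the following property. Let $t_*\le t_0<t_1$ be powers of $2$, where $t_1=\infty$ is allowed. Suppose that $\xi_b(t_0)\ge\gamma t_0$, and that all blocks with $\gamma t_0/8\le T<t_1$ are $\varepsilon$-good for $b$. Then in each block $[T,2T]\subset[t_0,t_1]$:*

*(i) $m_b\ge-M$ and $|v_b|\le K+M$;*

*(ii) the times at which $m_b\le K/8$ form an initial segment of the block, possibly empty. On this segment $m_b$ is non-decreasing and is attained by one fixed neighbour $a$, while every other neighbour has $v_j>3K$.*

*Set $\pi_b=1/(1+\beta^{m_b})$ and $\pi_a=1-\pi_b$ on these segments, and $\pi_b=1$ on the rest of each $[T,2T)$. Set all other $\pi_j$ to zero. Then*

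*(iii) for $j\in U_b$ the function $\pi_j$ has total variation at most $C$ on $[t_0,t_1)$, and for $t_0\le t\le t_1$*
$$\Big|\xi_j(t)-\xi_j(t_0)-\int_{t_0}^t\pi_j\,ds\Big|\le Ct^{3/4}.$$

*Proof.* Choose an integer $M$ with $2(\Delta+1)\beta^M\le\gamma/4$. Set $p=1/(1+\Delta\beta^{-M})$ and $\varepsilon=\frac12\min(\gamma/2,p)$, and take $t_*$ large.

Let $s_0$ be the first time at which $\xi_b\ge\gamma t_0/2$. By regularity $s_0\ge\gamma t_0/4$, and $u_b$ grows by at most $2(\Delta+1)t_0$ before time $t_0$. Site $b$ fires at least $\gamma t_0/2-1$ times in $(s_0,t_0]$, whereas $p_b\le\beta^M$ when $m_b\le-M$. So by (G2) there is a jump time $s\in(s_0,t_0]$ of $u_b$ with $m_b(s-)>-M$. Then $m_b(s)\ge-M$.

Let $t\in[s,t_1]$ lie in the block $[T,2T]$, and suppose that $m_b\ge-M$ on $[s,t)$. At each jump of $u_b$ the site which fires has $v_j\le K$. Hence $v_b\le K+M$ at time $s$ and on $[s,t)$. Also $p_b\ge p$ there, so (G2) gives
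$$\xi_b(t)\ge\gamma s/2+p\,(t-s-2K-M)-2T^{3/4}\ge\varepsilon t .$$

If $m_b$ decreases at time $t$, then a neighbour $c$ of $b$ has fired, and the new minimum is attained at another neighbour $j$. Thus $v_j(t)<v_c(t)\le K$. By (G3) we must have $m_b(t)>K/8$.

It follows that $m_b$ never falls below $-M$, which proves (i). It also follows that the times in (ii) form an initial segment on which $m_b$ is non-decreasing. On this segment a minimising neighbour has $v_j\le K+M+K/8\le3K$. By (G3) all the others have $v_j>3K$, and hence $u_j-u_b>K$. Potentials move by unit steps, so the minimiser cannot change. This proves (ii).

For $j\ne b$, the function $\pi_j$ is non-increasing within each block. It can increase at the endpoint $2T$ only if $m_b(2T)>K(T)/8$, and then by at most $T^{-1/4}$. This bounds the variation of $\pi_j$, and hence that of $\pi_b$.

By (ii) we have $|p_j-\pi_j|\le CT^{-1/4}$ in each block. So (G2) gives
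$$\xi_j(t)-\xi_j(t_0)=\int_{t_0}^t\pi_j(s-)\,du_b(s)+O(t^{3/4}).$$
Finally $du_b=ds+dv_b$, and the integral against $dv_b$ is $O(\log t)$ by (i) and integration by parts. ∎

For $j\sim i$ define the *flow*
$$\Psi_{ij}(t)=\int_1^t\frac{\xi_i\,d\xi_j-\xi_j\,d\xi_i}{s^2}=-\Psi_{ji}(t).$$
The next two propositions bound the dissipation by the flow, and the flow by the dissipation.

**Proposition 4.2.** *For $t\ge1$ we have $2J_i(t)\le C+\sum_{j\sim i}\mathbb E\Psi_{ij}(t)$.*

*Proof.* Let $W(t)=\mathbb E[\xi_i(u_i-2t)]$. Then
$$W'=\mathbb E[r_i(u_i+\xi_i+1-2t)]+\sum_{j\sim i}\mathbb E[\xi_ir_j]-2\,\mathbb E\xi_i .$$
Substituting $\xi_i=u_i-h_i-\sum_{j\sim i}\xi_j$ in the first term gives
$$\Big(\frac W{t^2}\Big)'=\frac{\mathbb E[r_i(2v_i+1-h_i)]}{t^2}+\sum_{j\sim i}\frac d{dt}\mathbb E\Psi_{ij}-\frac{2\,\mathbb E[\xi_iv_i]}{t^3}.$$
The first numerator is at most $\sup_v\beta^v(2v+1)<\infty$. Also $W(1)\le C$ and $W(t)\ge\mathbb E[\xi_i^2-2t\xi_i]\ge-t^2$.

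When $v_i<0$ we have $\xi_i<t$ and $|v_i|\le r_i/\lambda$. So the negative part of $\xi_iv_i$ has mean at most $Ct$. It remains to integrate from $1$ to $t$. ∎

**Proposition 4.3.** *If $t$ is a power of $2$, then $\mathbb E|\Psi_{ij}(t)|\le C\big(1+\sum_{b\in U_j}J_b(t)\big)$.*

*Proof.* Take $\gamma=1/(2\Delta+2)$ in Proposition 4.1, and call a block good if it is $\varepsilon$-good for every $b\in U_j$.

The increment of $\Psi_{ij}$ over any block is at most $2\xi_i(2T)\xi_j(2T)/T^2$ in modulus. By the tail bound in Proposition 3.1, the excess of this quantity over $18$, summed over all blocks, has mean at most $C$. In view of (4.1), it is enough to show that each maximal run of good blocks in $[1,t]$ contributes at most $C$.

Good blocks with $t_*\le T\le h_j/4$ contribute nothing, because $j$ is regular and so has not yet fired. Discard these, together with boundedly many further blocks at the start of the run. What is left, if anything, is an interval $[t_0,t_1]$ such that $t_0\ge\max(t_*,4h_j)$ and all blocks with $\gamma t_0/8\le T<t_1$ are good.

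Since $u_j(t_0)-h_j\ge t_0/2$, some $b\in U_j$ has $\xi_b(t_0)\ge\gamma t_0$. Write $X_k(s)=\xi_k(s)/s$, and extend $\pi_j$ to $[0,t_0)$ by the constant $X_j(t_0)\le2$. By Proposition 4.1(iii), on $[t_0,t_1]$
$$X_j(s)=Y(s)+O(s^{-1/4}),\qquad Y(s)=\int_0^1\pi_j(\theta s)\,d\theta ,$$
and $Y$ has total variation at most $C$.

The contribution of $[t_0,t_1]$ to the flow is
$$\int_{t_0}^{t_1}(X_i\,dX_j-X_j\,dX_i)=\big[X_iX_j\big]_{t_0}^{t_1}-2\int_{t_0}^{t_1}X_j\,dX_i .$$
By (G1), $X_i\le2$ and $X_i$ has variation at most $C$ in each block. Hence $\int Y\,dX_i$ is bounded, by integration by parts. The error term contributes at most $C\sum_TT^{-1/4}$. ∎

**Proposition 4.4.** *In case (a) of Theorem 2.1, $J_i(\infty)<\infty$ for all $i$. In case (b) the same holds for almost every $\zeta$.*

*Proof.* In case (b), average Proposition 4.2 over $\zeta$. The averaged flow is antisymmetric and invariant under the group. By the mass transport principle (Lyons and Peres, 2016, Section 8.1), an invariant function satisfies $\sum_{j\sim i}f(i,j)=\sum_{j\sim i}f(j,i)$. So the sum of the flows vanishes, and $J_i(\infty)$ has finite mean.

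In case (a), centre the balls at $i$. Fix a power of two $t$ and set $S_R=\sum_{k\in B_R}J_k(t)$. Sum Proposition 4.2 over $B_{R+1}$. The flows along internal edges cancel. Applying Proposition 4.3 to the remaining edges gives
$$S_R\le C|B_{R+3}|+C(S_{R+3}-S_R).$$
Thus $S_R\le|B_{R+3}|+\theta S_{R+3}$, where $\theta=C/(C+1)<1$. Since $S_R\le C|B_R|\log t$ and the growth is subexponential, iteration yields
$$J_i(t)=S_0\le\sum_{n\ge0}\theta^n|B_{3n+3}|.$$
This sum is finite and does not depend on $t$. ∎

*Proof of Theorem 2.1.* Fix a $\zeta$ for which the conclusion of Proposition 4.4 holds.

*Step 1: the limits exist.* By (4.1), for each $b$ and $\varepsilon$, almost surely all but finitely many blocks are $\varepsilon$-good for $b$. If $\limsup\xi_b(t)/t>0$, then Proposition 4.1 applies with some rational $\gamma$, some $t_0$, and $t_1=\infty$. By part (ii) there are two possibilities.

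The first is that $m_b\to\infty$. Then part (iii) gives $x_b=1$, and $x_j=0$ for all $j\sim b$. We call such a site $b$ a *single*.

The second is that $m_b$ is eventually a constant $m$. Then the minimiser $a$ is eventually fixed, and the other neighbours of $b$ stop firing. Since $u_a-u_b$ stays constant, the other neighbours of $a$ stop too. By part (iii), $x_b=1/(1+\beta^m)$ and $x_a=\beta^mx_b$. We call $\{a,b\}$ a *pair*.

Thus $x_i$ exists for all $i$, and it is positive exactly on singles and pairs.

*Step 2: the other sites stop.* Call an active site $a$ *slow* if $x_a=0$. A slow site is not adjacent to a pair. By (3.3) at its firing times, $\sum_{j\sim a}x_j=1$. So it is adjacent to exactly one single $b$, which we call its *host*. Since $u_a-u_b\to\infty$, another neighbour of $a$ is active, and that neighbour must be slow too.

Suppose that slow sites exist with positive probability. Then we can fix sites $a$ and $b$, a non-empty set $S$, and sites $f(e)$, $e\in S$, so that the following event $\mathcal G$ has positive probability: $a$ is slow with host $b$, its set of slow neighbours is $S$, and each $e\in S$ has host $f(e)$.

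Approximate $\mathcal G$ by an event $\mathcal G_0$ determined by the trajectory up to some time $t_0$. Perturb with $D=1$, taking $w=\min(r_a,r_b)$ from time $t_0$ until its integral reaches $A$. On $\mathcal G$ it does reach $A$, by (3.2). The two processes agree up to time $t_0$, so Proposition 3.2(i) gives
$$\mathbb P(\xi\in\mathcal G,\ \xi'\notin\mathcal G)\le3\,\mathbb P(\mathcal G\triangle\mathcal G_0)+C\,2^{-\sqrt A/16}.$$
Take $A$ large and the approximation close. By Proposition 3.2(ii), with positive probability a transfer occurs and both processes lie in $\mathcal G$. We work on this event, where eventually $\delta_a\ge1$. By absolute continuity, almost sure properties of $\xi$ also hold for $\xi'$.

Apply Proposition 3.4 to $(a,e,f(e))$, where $e\in S$. The process $\xi'$ is the lower one at $e$ and the upper one at $f(e)$, and $r_e'/r_{f(e)}'\to0$. So if eventually $\delta_a\ge2L-1$, then the intensity of $N$ is eventually at least $(\beta^{-L}-1)r_e'$. By (3.2),
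$$\liminf_{t\to\infty}\delta_e(t)/\xi_e'(t)\ge(\beta^{-L}-1)/2. \tag{4.2}$$
Taking $L=1$ shows that $\delta_e\to\infty$.

Now apply Proposition 3.4 to $(e,a,b)$ with $L=1$. The intensity is eventually at least $(1-\beta)r_a'$, so
$$\liminf_{t\to\infty}\delta_a(t)/\xi_a'(t)>0. \tag{4.3}$$
Therefore $\delta_a\to\infty$, and (4.2) holds for every $L$. That is, $\xi_e'=o(\delta_e)$.

Let $t$ be a large time at which $a$ fires in $\xi$. Then $u_a-u_b\le2K(t)$ by (3.3), while $u_a'\ge u_b'$. Identity (3.5) for the edge $\{a,b\}$ gives $\delta_e(t)\le2K(t)$ for all $e\in S$. Hence $\xi_e'(t)=o(\log t)$ along such times.

Let $t'$ be the first time after $t$ at which some $e\in S$ fires in $\xi'$. In the same way, (3.5) for the edge $\{f(e),e\}$ gives
$$\delta_a(t')\le2K(t'). \tag{4.4}$$

On the other hand, throughout $[0,t')$
$$u_a'-u_b'\le O(1)+\sum_{e\in S}\xi_e'(t)=o(\log t),$$
so $r_a'\ge t^{-1/2}r_b'$ there. Since $\int_0^{t'}r_b'\sim\xi_b'(t')\sim t'$, we obtain $\xi_a'(t')\ge(1-o(1))\sqrt{t'}$. This contradicts (4.3) and (4.4). So there are no slow sites, and (F1) and (F2) hold.

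*Step 3: the strict inequality.* Let $i$ be inactive. By (3.3), $\sum_{j\sim i}x_j\ge1$. Suppose that equality holds. If $i$ is adjacent to a single $b$, then $b$ is its only active neighbour. So $u_i-u_b$ is eventually constant, contrary to $m_b\to\infty$.

Otherwise the active neighbours $j$ of $i$ belong to pairs $\{j,j^*\}$, which are distinct because $G$ has no triangles. For each of the finitely many possible choices of these pairs, consider the martingale
$$\sum_j\int_0^t\Big(d\xi_j-\frac{r_j}{r_j+r_{j^*}}\,d(\xi_j+\xi_{j^*})\Big).$$
On the event in question the fractions are eventually equal to $x_j$, and $\xi_j+\xi_{j^*}=t+O(\log t)$ by Proposition 4.1(i). So the martingale equals $v_i(t)+O(\log t)$.

Its jumps are bounded and its quadratic variation grows linearly. The law of the iterated logarithm for martingales (Stout, 1970; Lépingle, 1978) therefore gives $\liminf v_i(t)/\sqrt t=-\infty$. This contradicts (3.3) and proves (F3). ∎

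## 5 Slow freezing and failure of freezing

To *block* a site during a deterministic time interval is to ignore its Poisson points in that interval. Let $\xi^\circ$ be a process in which some sites are blocked. It coincides with $\xi$ unless an ignored point has $y\le r_i^\circ(t-)$. Therefore
$$\mathbb P(\xi\ne\xi^\circ)\le\sum_i\int_{\{t:\ i\text{ is blocked}\}}\mathbb Er_i^\circ(t)\,dt. \tag{5.1}$$
The first two bounds of Proposition 3.1 remain valid at sites which are never blocked.

In particular, suppose that such a site $z$ starts with $n$ particles, and that its neighbours are empty and are blocked up to time $t$. Then $u_z^\circ(t)$ is the number of particles at $z$, it depends only on $\Pi_z$, and
$$\mathbb E\beta^{u_z^\circ(t)}\le C\beta^{\max(n,t)}. \tag{5.2}$$
These remarks also apply when the process is restarted at time $1$.

*Proof of Theorem 2.2.* We build a stable checkerboard on the odd sites, containing a flat sheet of even sites which can be eroded only from its rim.

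Let $n$ be large and $R=2n+3$. Write $|z|$ for the $\ell^1$ norm and $e_1,\dots,e_d$ for the unit vectors. Define
$$Q_j=\Big\{z:\ \sum_kz_k=0,\ |z|\le2(n-j)\Big\},\qquad 0\le j\le n .$$
Let $\mathcal O$ be the set of odd sites with $|z|\le R$ which are not adjacent to $Q_0$. Call the sites $\pm Re_k$ its *tips*. Let $\mathcal W$ be the set of even sites with $|z|\le R+1$, other than the sites of $Q_0$ and the sites $\pm(R+1)e_k$. All neighbours of sites of $\mathcal O$ lie in $\mathcal W$, except for one neighbour of each tip.

Every $y\in\mathcal W$ has two neighbours in $\mathcal O$, as the following cases show.

* If $|y|=R+1$, take two neighbours of norm $R$.
* If $|y|<R$ and $\sum_ky_k\ne0$, take two neighbours whose coordinate sum has modulus at least $3$.
* In the remaining case $|y|=2n+2$, and we take two neighbours of norm $R$.

At most one of the two is a tip.

Let $\mathcal I$ be the event that at time $1$ each site of $Q_0\cup\mathcal O$ has $n$ particles, and all other sites with $|z|\le R+1$ are empty. It occurs if, in $(0,1]\times(0,1/\beta]$, each of the former sites has exactly $n$ Poisson points, all of height at most $\beta^n$, and the latter sites have none. Hence
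$$\mathbb P(\mathcal I)\ge\exp(-Cn^{d+2}).$$

Condition on any configuration at time $1$ in $\mathcal I$. Set $t_0=n$ and $t_j=\beta^{-t_{j-1}/2}$. Block $\mathcal W$ for ever, and for $1\le j\le n$ block the neighbours of $Q_j$ until time $t_j$. We estimate the terms in (5.1).

Let $g$ be a tip and $g^*$ its unblocked neighbour. Then $r_{g^*}^\circ\le r_g^\circ$, so $\beta^{\xi_g^\circ}(2-\beta)^{\xi_{g^*}^\circ}$ is a supermartingale. Also $\mathbb E\beta^{\xi_g^\circ+\xi_{g^*}^\circ}\le C\beta^t$. Choose $\alpha\in(0,1)$ with $(2-\beta)^\alpha\beta^{1-\alpha}=1$. Hölder's inequality gives
$$\mathbb E\beta^{\xi_g^\circ(t)}\le C\beta^{\alpha n+(1-\alpha)t}.$$
By (5.2), the same bound holds for all other $g\in\mathcal O$.

For $y\in\mathcal W$ take distinct neighbours $z,g\in\mathcal O$, with $z$ not a tip. Then $r_y^\circ\le\beta^{\xi_z^\circ-t}\beta^{\xi_g^\circ}$. The two factors are independent, because all neighbours of $z$ are blocked for ever. So $y$ contributes at most $C\beta^{\alpha n}$ to (5.1).

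Next let $y=z\pm e_k$, where $z\in Q_j$ and $j\ge1$. For $l\ne k$, the site $\tilde z=y\mp e_l$ is a second neighbour of $y$, and it lies in $Q_{j-1}$. For $t\le t_j$,
$$r_y^\circ(t)\le\beta^{\xi_z^\circ(t)-t}\,\beta^{\xi_{\tilde z}^\circ(\min(t,t_{j-1}))}.$$
If $j=1$, the second factor is at most $\beta^n$. If $j\ge2$, the two factors are independent and (5.2) applies to both. In either case $\mathbb Er_y^\circ(t)\le C\beta^{\max(n,\min(t,t_{j-1}))}$. Thus $y$ contributes at most
$$C\big(n\beta^n+t_j\beta^{t_{j-1}}\big)\le C\beta^{n/2}.$$

There are at most $Cn^d$ blocked sites, so $\xi=\xi^\circ$ with conditional probability $1-o(1)$.

Since $Q_n=\{0\}$, the neighbours of the origin are blocked until time $t_n$. By (5.2) and the tail bound in Proposition 3.1, with conditional probability $1-o(1)$,
$$\xi_0^\circ(t_n/2)\le3t_n/4<\xi_0^\circ(t_n).$$
Hence, with conditional probability at least $1/2$, no site of $\mathcal W$ ever fires and $\Theta>t_n/2$.

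On this event, almost surely no site of $Q_0$ is active. Otherwise choose an active $z\in Q_0$ which maximises $\sum_kkz_k$. Apart from $z$, every neighbour of $z+e_d$ or of $z-e_1$ lies either in $\mathcal W$, or in $Q_0$ with a larger value of this sum. So $z$ is the only active neighbour of each of these two sites. By (F3) both are active, and this contradicts (F2).

We have shown that
$$\mathbb P(t_n/2<\Theta<\infty)\ge\tfrac12\exp(-Cn^{d+2}).$$
For large $n$ we have $t_{j+2}\ge e^{t_j}$. So $t_n/2\ge t$ once $n\ge2\log^*t+C$, and the theorem follows. ∎

*Proof of Theorem 2.3.* Let $|i|$ be the distance from $i$ to $o$, and centre the balls at $o$. We first prove the following claim. Given $R\ge1$ and $\gamma>0$, any configuration on $B_R$ can be extended to the tree so that, with probability at least $1-\gamma$, the ratio $\xi_o(t)/t$ tends to $1$ if $R$ is even and to $0$ if $R$ is odd.

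Outside $B_R$, set $\zeta_i=L|i|$ when $|i|-R$ is even and $\zeta_i=0$ when it is odd. Block the latter sites for ever. A blocked site $y$ has at least two children. These evolve independently and satisfy (5.2), so
$$\mathbb Er_y^\circ(t)\le C\beta^{\max(L|y|,t)}.$$
For large $L$ the sum in (5.1) is therefore at most $\gamma$.

Inside $B_R$, the process $\xi^\circ$ is the growth process on the finite tree $B_R$. It freezes by Theorem 2.1(a). Suppose that no site of this tree at level $k+1$ is active, where $k\ge1$; this is vacuously true for $k=R$. By (F3) every site at level $k$ is active. By (F2) no site at level $k-1$ is then active. Descending two levels at a time proves the claim.

Now apply the claim repeatedly, with $\gamma=2^{-n}$ and radii $R_n\equiv n\pmod 2$. After the $n$th extension, choose $s_n\ge n$ so that
$$\big|\xi_o(s_n)/s_n-1_{\{n\text{ even}\}}\big|\le1/n$$
with probability at least $1-2^{1-n}$.

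Then choose $R_{n+1}>R_n$ so large that altering $\zeta$ outside $B_{R_{n+1}}$, in any way, changes $\xi_o(s_n)$ with probability at most $2^{-n}$. This is possible by the construction in Section 3. Keep the configuration on $B_{R_{n+1}}$ and extend it again.

For the limiting configuration, the $n$th inequality fails with probability at most $3\cdot2^{-n}$. The Borel–Cantelli lemma and (3.3) complete the proof. ∎

## 6 Appendix

*Proof of Proposition 3.2.* (i) In the filtration generated by $\Pi$ and the transfers, $\Pi'$ has the predictable intensity
$$g_i(t,y)=\begin{cases}1+\eta w/r_a,&i=a,\ y\le r_a,\\ 1-\eta w/r_b,&i=b,\ y\le r_b,\\ 1,&\text{otherwise.}\end{cases}$$
At each time,
$$|g_i-1|\le\eta\le\tfrac14,\qquad\sum_i\int(g_i-1)\,dy=0,\qquad\sum_i\int(g_i-1)^2\,dy\le2\eta^2w .$$

Let $Z_t$ be the product of $1/g$ over the points of $\Pi'$ up to time $t$. The process $Z^\theta$ has drift $Z^\theta\sum_i\int(g_i^{1-\theta}-g_i)\,dy$. For $\theta=1$ this vanishes. For $1\le|\theta|\le1/\eta$, Taylor's formula bounds it by $C\theta^2\eta^2wZ^\theta$. Hence
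$$\mathbb EZ_t^\theta\le\exp(C\theta^2\eta^2A).$$

Taking $\theta=2$ shows that $Z$ is a martingale bounded in $L^2$. Taking $\theta=-1/(\eta\sqrt A)=-\sqrt A/(16D)$ shows that $Z_\infty>0$ almost surely, and that
$$\mathbb P(Z_\infty<1/2)\le C\,2^{-\sqrt A/(16D)}.$$

By Girsanov's theorem for point processes, $\Pi'$ has intensity $1$ under the measure $Z_\infty\,d\mathbb P$. It is then a family of independent unit Poisson processes (Brémaud, 1981, Chapters II and VIII). Thus $\mathbb P(\xi\in\mathcal A)=\mathbb E[Z_\infty;\ \xi'\in\mathcal A]$, and both assertions follow.

(ii) Let $N$ be the sum of $w/r_b$ over the firings of $b$. Its compensator is $\int w$. By (3.1), $N(\infty)\ge A/4$ on $\mathcal E$, outside an event of probability at most $e^{-A/4}$.

Given $\xi$, the number of transfers is a sum of independent Bernoulli variables with mean $\mu=\eta N(\infty)$, and $\mu\ge4D$ when $N(\infty)\ge A/4$. In that case Chebyshev's inequality shows that the number is less than $D$ with probability at most $16/(9\mu)<1/2$. ∎
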